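# The Order of the Critical Points of Best Monotone Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A best uniform approximation by polynomials of degree at most $n$ with nonnegative $r$th derivative has plus extremal points, minus extremal points and constraint points. For finite sets of such critical points and all $1\le r\le n$, we determine which orders occur and which orders guarantee that an approximation is best. The least possible number of critical points is found for $r=1$, for $r=2$ and $n\ge 8$, and for $r\ge3$ and $n\ge 3r+5$. It is about $n/2$ in the first two cases and about $n/3$ in the third.

## 1. Introduction

Let $\mathcal P_n$ be the real polynomials of degree at most $n$, let $1\le r\le n$, and put
$$K_r=\{p\in\mathcal P_n:\ p^{(r)}\ge0\text{ on }[a,b]\}.$$
Suppose $f$ is continuous, $p\in K_r$ and $f\neq p$. We label a point $+$ or $-$ if $f-p$ equals $\|f-p\|$ or $-\|f-p\|$ there, the norm being uniform. We label it $c$ if $p^{(r)}$ vanishes there. The labelled points are the *critical points*.

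Lewis [8] tabulated the critical points of twelve computed best approximations. He remarked that there were often fewer than $n+2$ of them, and that they came in many different orders. Which orders are possible? We show that the answer is given by a weighted count of alternations. The count must reach $n+2$, and the only other restriction is that $p^{(r)}$ cannot have too many zeros.

Lorentz and Zeller [9] characterized the best approximation and proved it unique. They also used Birkhoff interpolation [1] to restrict the numbers of extremal and constraint points, and showed that certain extreme cases occur. Chalmers [5] obtained partial alternation results in his study of exchange algorithms. Our necessary condition is a sign count in this tradition. The main result is its converse; we know of no earlier classification of the possible orders.

Such a converse is not automatic. Some arrangements of the zeros of a polynomial and all its derivatives obey Rolle's theorem and yet do not occur [11]. For a polynomial and a single derivative, realization theorems were proved by Kostov and Shapiro [7] and Kostov [6]. We borrow from them the device of tying one family of points to the gaps of another. Our task is to construct a formula of Gaussian type with prescribed signs and prescribed interlacing. The use of topological degree for Gaussian formulas is due to Barrow [2]; see also [3].

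Section 2 gives the necessary condition and Section 3 its converse. Section 4 treats orders that guarantee optimality, critical sets with no superfluous point, and the least number of critical points. Section 5 returns to the examples of [8].

## 2. Patterns; a Necessary Condition

When the critical set is finite, its labels, read from left to right, form a word in the five letters
$$+,\quad -,\quad c,\quad (+c),\quad (-c).$$
We call this word the *pattern* of $p$. A letter containing a sign is *signed*, a letter containing $c$ is a *$c$-letter*, and a letter containing both is *double*. For letters of a word, $u<v$ means that $u$ precedes $v$.

Let $\kappa(w)$ count each $c$-letter of $w$ twice, except that a $c$-letter in the first or last position is counted once. Interior zeros of $p^{(r)}$ are multiple, so every pattern satisfies
$$\kappa(w)\le n-r. \tag{2.1}$$
A word is *admissible* if it satisfies (2.1) and has a signed letter.

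A *chain* in $w$ is a sequence $u_1<\dots<u_m$ of $m\ge r+1$ signed letters whose signs alternate. Put $k=m-r$. For $1\le l\le k$, let $\epsilon_l$ be the sign of $u_{l+r}$. The $l$th *window* consists of the letters strictly between $u_l$ and $u_{l+r}$; it is *negative* if $\epsilon_l=-1$.

A $c$-letter lying in at least one negative window is *inner*. Let $\beta$ be the number of inner letters. Put $e=e_-+e_+$, where

- $e_-=1$ if $\epsilon_1=-1$ and some $c$-letter is at or before $u_1$, and $e_-=0$ otherwise;
- $e_+=1$ if $\epsilon_k=-1$ and some $c$-letter is at or after $u_m$, and $e_+=0$ otherwise.

The *weight* of the chain is
$$m+2\beta+e. \tag{2.2}$$
The weight $\nu(w)$ of the word is the largest weight of a chain in it, or $0$ if it has no chain.

A *placement* of $w$ assigns increasing real numbers to its letters. A sign $\sigma$ placed at $x$ gives the functional $q\mapsto\sigma q(x)$, and a $c$ placed at $y$ gives $q\mapsto q^{(r)}(y)$. The placement is *balanced* if
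$$\sum_i\lambda_i\sigma_iq(x_i)+\sum_j\mu_jq^{(r)}(y_j)=0\qquad(q\in\mathcal P_n) \tag{2.3}$$
for some nonnegative $\lambda_i,\mu_j$, not all zero. Increasing affine maps preserve this property.

**THEOREM 1 (LORENTZ AND ZELLER [9]).** *Let $p\in K_r$ and $f\ne p$. Then $p$ is the best approximation to $f$ from $K_r$ if and only if its critical points support a relation (2.3) with nonnegative coefficients, not all zero. At most $n+2$ terms are needed.*

**THEOREM 2.** *If $w$ has a balanced placement, then $\nu(w)\ge n+2$.*

*Proof.* Discard the zero terms of (2.3). The choice $q=x^r$ shows that some $x_i$ remains. Put
$$S_d(t)=\sum_i\lambda_i\sigma_i\frac{(x_i-t)_+^{d-1}}{(d-1)!},\qquad 1\le d\le r.$$
The first sum in (2.3) annihilates $\mathcal P_{r-1}$. Hence the support of each $S_d$ has convex hull $[\min x_i,\max x_i]$, and Taylor's formula turns (2.3) into
$$\int S_rR\,dt+\sum_j\mu_jR(y_j)=0\qquad(R\in\mathcal P_{n-r}). \tag{2.4}$$

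Collect the intervals on which $S_d$ is positive or negative into maximal consecutive groups of one sign. Call the closed convex hull of a group a *lobe*. Let $I_1,\dots,I_k$ be the lobes of $S_r$, in order. We claim that there is a chain $u_1<\dots<u_{k+r}$ among the $x_i$ such that
$$I_l\subset[u_l,u_{l+r}]\quad\text{and}\quad I_l\text{ has sign }\epsilon_l. \tag{2.5}$$

Let $d\ge2$, and let $J_1,\dots,J_s$ be lobes of $S_d$, in increasing order and of alternating signs. The function $S_d$ vanishes at their endpoints, and $S_{d-1}=-S_d'$. Thus $S_{d-1}$ has the sign of $J_l$ just before the right endpoint of $J_l$; let $J'_{l+1}$ be its lobe there. It has the sign opposite to $J_1$ just after the left endpoint of $J_1$; let $J_1'$ be its lobe there. Then $J'_1,\dots,J'_{s+1}$ are in increasing order, their signs alternate, and $J_l$ lies in the convex hull of $J'_l\cup J'_{l+1}$.

For $d=1$, take the endpoints themselves in place of the new lobes. They have the corresponding signs because $S_1$ jumps by $-\lambda_i\sigma_i$ at $x_i$. These $r$ steps prove (2.5). In particular, $u_1$ and $u_{k+r}$ are the extreme points of the support of $S_r$.

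Form a polynomial $R$ with a double zero at each $y_j$ interior to a negative lobe $I_l$, and a simple zero at each endpoint of a negative lobe. Omit a zero at $u_1$ if no $y_j\le u_1$, and omit a zero at $u_{k+r}$ if no $y_j\ge u_{k+r}$. By (2.5),
$$\deg R\le k-1+2\beta+e .$$
With the proper choice of sign, $S_rR\ge0$ and $R(y_j)\ge0$ for all $j$. The left side of (2.4) is then positive, so $\deg R\ge n-r+1$. Therefore $k+r+2\beta+e\ge n+2$. ∎

## 3. Construction of Best Approximations with a Given Pattern

We first show that it suffices to find a balanced placement.

**LEMMA 1.** *Let an admissible word be placed with its first letter at $a$ and, if it has more than one letter, its last at $b$. There are $p\in K_r$ and a polynomial $f$, with $f^{(r)}\ge0$ on $[a,b]$, having exactly these critical points and labels.*

*Proof.* By (2.1), there is $p_0\in K_r$ such that the zeros of $p_0^{(r)}$ are exactly the $c$-letters, simple at $a,b$ and double elsewhere.

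Choose a smooth function $g$ equal to $\sigma_i(1-(x-x_i)^{2r+2})$ near each signed letter $x_i$, and equal to zero near the other letters. Require $|g|<1$ except at the $x_i$. Approximate $g$ in $C^{2r+2}[a,b]$ by a polynomial $h$ that agrees with $g$ through order $2r+1$ at every letter. If the approximation is close enough, Taylor's formula gives $|h|<1$ except at the $x_i$, where $h(x_i)=\sigma_i$.

Since $h^{(r)}$ vanishes at least twice at every letter, $h^{(r)}/p_0^{(r)}$ is bounded. Take $p=Cp_0$ and $f=p+h$ with $C$ large. ∎

Now fix a chain in $w$, of weight $\nu=m+2\beta+e$. Keep its $m$ signs, the $\beta$ inner $c$'s, and one $c$ for each end that contributes to $e$. Call these last $c$'s *outer*. Erase everything else for the moment.

We insert markers $z_1<\dots<z_{k-1}$ and put $z_0=u_1$, $z_k=u_m$. If $r=1$, let $z_l=u_{l+1}$. If $r\ge2$, the markers occupy new positions, chosen as follows for each $l$ with $\epsilon_l=+1$.

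- If $l<k$, put $z_l$ immediately after $u_{l+1}$.
- If $1<l<k$, put $z_{l-1}$ immediately before $u_{l+1}$ when $r=2$, and between $u_{l+1}$ and $z_l$ when $r\ge3$.
- If $l=k>1$, put $z_{k-1}$ immediately before $u_{m-1}$.

This places each marker once, and
$$u_{l+1}<z_l<u_{l+r}\qquad(r\ge2,\ 1\le l<k). \tag{3.1}$$
Moreover, for every $r$,
$$\text{each inner letter lies in some }(z_{l-1},z_l)\text{ with }\epsilon_l=-1. \tag{3.2}$$
For $r=1$ this is the definition. For $r\ge2$, note that the inner letters follow $u_2$ if $\epsilon_1=+1$ and precede $u_{m-1}$ if $\epsilon_k=+1$. Any other stretch $[z_{l-1},z_l]$ with $\epsilon_l=+1$ contains no letter when $r\ge3$. When $r=2$ it contains only $u_{l+1}$, which lies in no negative window.

The inner letters and the markers $z_1,\dots,z_{k-1}$ number $N=\beta+k-1$. Their positions, in the prescribed order, are our unknowns:
$$\xi\in\Delta=\{0<\xi_1<\dots<\xi_N<1\}.$$
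Put $u_1=\xi_0=0$ and $u_m=\xi_{N+1}=1$. A chain letter that is also an inner letter or a marker already has a position. The chain letters strictly between $\xi_i$ and $\xi_{i+1}$ are placed so as to divide that gap equally. The left outer $c$, if present, is placed at $y_-=0$ if it belongs to $u_1$ and at $y_-=-1$ otherwise. Similarly, the right one is placed at $y_+=1$ or $2$. Set
$$Y(t)=\prod_{y\text{ inner}}(t-y),\qquad Z(t)=\epsilon_k\prod_{l=1}^{k-1}(t-z_l),\qquad V(t)=(t-y_-)^{e_-}(y_+-t)^{e_+}.$$

Let $B_l$ be the normalized B-spline of degree $r-1$ with knots $u_l,\dots,u_{l+r}$. We use three standard facts [4], [10].

(B1) $\int B_lq^{(r)}$ is a positive multiple of the divided difference $[u_l,\dots,u_{l+r}]q$.

(B2) A compactly supported spline of degree $r-1$ with finitely many simple knots is a combination of the B-splines on those knots.

(B3) If $r\ge2$, $l_1<\dots<l_d$, $t_1<\dots<t_d$, and $u_{l_i}<t_i<u_{l_i+r}$ for all $i$, then $\det[B_{l_i}(t_j)]>0$.

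**LEMMA 2.** *There is a spline $S=\sum_{l=1}^k\epsilon_l\gamma_lB_l$, with positive coefficients $\gamma_l$ continuous in $\xi$, that has sign $\epsilon_l$ on $(z_{l-1},z_l)$. In particular, $SZ>0$ almost everywhere on $[0,1]$.*

*Proof.* If $r=1$ or $k=1$, take $\gamma_l=1$. Otherwise let $\gamma_l$ be the minor obtained by deleting row $l$ from the $k\times(k-1)$ matrix $[B_i(z_j)]$. It is positive by (3.1) and (B3).

For $z_{l-1}<t<z_l$, expansion along column $l$ shows that $\epsilon_lS(t)$ is the determinant of $B_1,\dots,B_k$ at the points $z_1,\dots,z_{l-1},t,z_l,\dots,z_{k-1}$. This is also positive by (3.1) and (B3). ∎

We want $VSY$ to be orthogonal to $\mathcal P_{N-1}$. For $N\ge1$ and $0\le\theta\le1$, define $F_\theta:\Delta\to\mathbb R^N$ by
$$F_\theta(\xi)=\left(\int_0^1V\,[(1-\theta)S+\theta Z]\,Y\,t^d\,dt\right)_{d=0}^{N-1}.$$
The next lemma shows that the points cannot run together along this homotopy.

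**LEMMA 3.** *The zeros of all the maps $F_\theta$, $0\le\theta\le1$, lie in one compact subset of $\Delta$.*

*Proof.* Otherwise there is a sequence of zeros whose least gap $h=\min_{0\le i\le N}(\xi_{i+1}-\xi_i)$ tends to $0$. We pass to subsequences freely. Assume that the ratio of each gap to $h$ has a limit in $[1,\infty]$. Let $[\xi_i,\xi_j]$, $i<j$, be a maximal block of consecutive gaps with finite limits. It is not all of $[0,1]$. Put
$$D(t)=\begin{cases}(t-\xi_i)(t-\xi_j),&1\le i<j\le N,\\ t-\xi_j,&i=0,\\ \xi_i-t,&j=N+1.\end{cases}$$
Then $ZY/D\in\mathcal P_{N-1}$. Testing $F_\theta(\xi)=0$ against this polynomial gives
$$(1-\theta)\int_0^1|S|W+\theta\int_0^1|Z|W=0,\qquad W=\frac{V|Z|Y^2}{D}. \tag{3.3}$$
On $[0,1]$, the function $|W|$ is the absolute value of a nonzero polynomial of bounded degree, and $W$ is negative only inside the block. We show that both integrals in (3.3) are eventually positive.

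Substitute $t=\xi_i+h\tau$. The block tends to an interval $[0,T]$, and $[0,1]$ tends to a line or half-line $\Omega$. Because the gaps were divided equally, distinct knots and markers in the block have distinct limits, while all other knots tend to $\pm\infty$.

On every bounded $\tau$-interval, $S$ is therefore eventually a polynomial of degree less than $r$ plus a combination of the truncated powers at the knots of the block. Normalize its coefficient vector by a positive factor. In the limit we obtain a nonzero spline $S_*$, with simple knots in $[0,T]$, that vanishes off $\Omega$. In the same way, positive multiples of $|Z|$ and $|W|$ tend to $|Z_*|$ and $|P_*|$, where $Z_*$ and $P_*$ are nonzero polynomials.

We claim that $S_*$ does not vanish identically outside $[0,T]$. For $r=1$ this holds because $|S|=1$ almost everywhere on $[0,1]$. Let $r\ge2$ and suppose the contrary. By (B2), $S_*$ is a combination of the limits of those $B_l$ whose knots all belong to the block.

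If $j\le N$, each such $l$ is less than $k$, and we assign to it the zero $z_l$ of $S$. If $j=N+1$, each such $l$ exceeds $1$, and we assign to it $z_{l-1}$. By (3.1), the assigned zero lies in $(u_l,u_{l+r})$, and these strict inequalities persist in the limit. Then (B3) gives $S_*=0$, a contradiction. This proves the claim.

Thus, for $G=S_*$ or $G=Z_*$, the integral of $|GP_*|$ over $\Omega\setminus[0,T]$ diverges. Its integral over some bounded part of that set consequently exceeds its integral over $[0,T]$. The same inequality holds far enough along the sequence, and the rest of $[0,1]$ contributes a nonnegative amount. Both integrals in (3.3) are then positive, which is impossible. ∎

**LEMMA 4.** *If $\nu(w)\ge n+2$, then $w$ has a balanced placement.*

*Proof.* Use the preceding construction for a chain of weight $\nu\ge n+2$.

Suppose $N\ge1$. Since $ZY=\epsilon_k\prod_{i=1}^N(t-\xi_i)$, the map $F_1$ has exactly one zero. Its coordinates are the zeros of the $N$th orthogonal polynomial for the weight $V$ on $[0,1]$. The Jacobian there is nonsingular, because the polynomials $ZY/(t-\xi_i)$ form a basis of $\mathcal P_{N-1}$. By Lemma 3 and the homotopy invariance of Brouwer degree, $F_0$ has a zero. At that zero,
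$$\int_0^1SVYQ\,dt=0\qquad(Q\in\mathcal P_{N-1}). \tag{3.4}$$
For $N=0$, condition (3.4) is empty.

Let $y_j$ run through the $\beta+e$ inner and outer points, which are the zeros of $VY$. By Lagrange interpolation, choose real $\mu_j$ so that
$$M(R)=\int_0^1SR\,dt+\sum_j\mu_jR(y_j)$$
vanishes on $\mathcal P_{\beta+e-1}$. Division by $VY$, together with (3.4), shows that $M$ vanishes through degree
$$\beta+e+N-1=\nu-r-2.$$

To find the signs of the $\mu_j$, take
$$R=\frac{VZY^2}{(t-y_j)^2},\qquad \frac{VZY^2}{t-y_-},\qquad\text{or}\qquad\frac{VZY^2}{y_+-t},$$
according as $y_j$ is inner, $y_-$, or $y_+$. In each case $\deg R\le\nu-r-2$, the polynomial $R$ vanishes at the other nodes, and $\int SR>0$. Also $R(y_j)$ has the sign of $Z(y_j)$, which is negative by (3.2) or by the definition of $e_\pm$. Hence $\mu_j>0$.

Finally, the coefficient of $q(u_i)$ in $\epsilon_l[u_l,\dots,u_{l+r}]q$ has sign $\epsilon_l(-1)^{l+r-i}$, which is the sign $\sigma_i$ of $u_i$. By (B1) and Lemma 2,
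$$\int_0^1 Sq^{(r)}dt=\sum_{i=1}^m\lambda_i\sigma_iq(u_i),\qquad\lambda_i>0.$$
So $M(q^{(r)})=0$ is a relation (2.3), valid on $\mathcal P_{\nu-2}\supset\mathcal P_n$. Restore the erased letters and labels in the required order, with coefficient zero. ∎

We can now state the main result.

**THEOREM 3.** *Let $1\le r\le n$. A finite word $w$ is the pattern of the best approximation from $K_r$ to some continuous $f\notin K_r$ if and only if*
$$\kappa(w)\le n-r\qquad\text{and}\qquad\nu(w)\ge n+2.$$
*When these conditions hold, $f$ can be chosen to be a polynomial with $f^{(r)}\ge0$ on $[a,b]$.*

*Proof.* Necessity follows from (2.1) and Theorems 1 and 2. Conversely, map the placement of Lemma 4 affinely so that its extreme letters are at $a$ and $b$. Then apply Lemma 1 and Theorem 1. ∎

## 4. Sufficient Patterns; Number of Critical Points

In unconstrained approximation, the order of the signs alone decides optimality. Here it guarantees optimality exactly when the count reaches $n+2$ without the inner letters.

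**THEOREM 4.** *Let $w$ be admissible. The following are equivalent.*

(i) *For every $f$, every $p\in K_r$ with pattern $w$ is the best approximation to $f$.*

(ii) *Some chain in $w$ has $m+e\ge n+2$.*

*Proof.* By Lemma 1 and Theorem 1, (i) says that every placement is balanced. By separation, a placement is unbalanced exactly when some $q\in\mathcal P_n$ makes all its functionals positive.

Assume (ii), and suppose there is such a $q$. Applying the mean value theorem $r$ times gives $k$ increasing points of $(u_1,u_m)$ at which $q^{(r)}$ has signs $\epsilon_1,\dots,\epsilon_k$. The outer points extend this to an alternation of length $k+e\ge n-r+2$. This is impossible, so (i) holds.

Now suppose (ii) fails. Divide the signed letters of $w$ into maximal runs of one sign, and let $A$ be the number of runs. Then $A\le n+1$. If $n=r$, there are no $c$-letters, and a polynomial with $A-1$ sign changes serves as $q$. So let $n>r$.

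For either leading sign, there is a polynomial $q$ of degree $n$, with $n$ simple real zeros, such that $q^{(r)}$ is positive somewhere between each two consecutive zeros. To construct it, start with a monic polynomial of degree $r$ with simple real zeros. Multiply successively by factors $1\pm x/\rho$, each with $\rho$ large. The property persists in the old intervals. Suppose the previous degree was $d\ge r$, and put $x=\mp\rho\tau$. As $\rho\to\infty$, a multiple of the new $r$th derivative tends to
$$\tau^{d-r}\left(1-\frac{d+1}{d+1-r}\,\tau\right).$$
This changes sign in $(0,1)$, so the property holds in the new interval too. The last factor can be chosen to give either leading sign.

Cut $w$ into $A$ consecutive segments, each containing one run. We put them into consecutive sign intervals of $q$, choosing the leading sign to match. A segment containing a $c$-letter must go into a subinterval where $q^{(r)}>0$. All $n-1$ bounded sign intervals permit this, which settles the case $A\le n-1$.

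If $A\ge n$, choose a chain with one letter from each run, taking $u_1$ last in its run and $u_A$ first in its run. If the first segment goes into the left unbounded interval, then $q^{(r)}$ has sign $\epsilon_1$ near $-\infty$. That interval is usable when $e_-=0$: either $\epsilon_1=+1$, or the segment can be ended at $u_1$ and then has no $c$-letter. Likewise, the right unbounded interval is usable when $e_+=0$. Since $A+e\le n+1$, one of them is usable if $A=n$, and both are usable if $A=n+1\ge3$. We obtain an unbalanced placement, so (i) fails. ∎

Theorem 3 allows critical points that play no part in (2.3). Call a balanced set *irreducible* if no proper subset is balanced.

**THEOREM 5.** *Let $w$ be an admissible word with $t$ letters, none of them double. It is the pattern of a best approximation with an irreducible critical set if and only if*
$$t\le n+2\le\nu(w).$$

*Proof.* Necessity follows from Theorems 1 and 2. For sufficiency, take a balanced placement and an irreducible subset $C$. The linear relation among the functionals of $C$ is unique up to a factor, since a second relation could be used to eliminate a term.

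Let $C$ have $s$ signed letters and $d$ letters $c$. Theorem 2 gives $s\ge r+1$ and $s+2d\ge n+2$. Regard the left side of (2.3) as a map into the dual of $\mathcal P_n$, whose variables are the coefficients and the positions $y_j$ belonging to $C$.

The derivative of this map is onto. Otherwise a nonzero $q\in\mathcal P_n$ would satisfy
$$q(x_i)=0,\qquad q^{(r)}(y_j)=q^{(r+1)}(y_j)=0$$
on $C$. We count zeros as in [1]. By Rolle's theorem, $q^{(r)}$ has at least $s-r\ge1$ sign changes. Each $y_j$ is at least a double zero, and at least a triple zero if the sign changes there. This gives at least $s-r+2d>n-r$ zeros, a contradiction.

Suppose $C$ omits a letter. Its functionals then span a space of dimension $|C|-1\le n$, so they annihilate some nonzero $q\in\mathcal P_n$. Since $q$ has at least $r+1$ zeros, $q^{(r)}\not\equiv0$. Move an omitted letter slightly so that its functional $\ell$ does not annihilate $q$. Adjoining $\ell$ raises the rank to $|C|$.

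By surjectivity of the derivative, a small change of the coefficients and of the $y_j$ compensates for adding $\delta\ell$ to (2.3), where $\delta>0$ is small. The order of the letters and the positivity of the coefficients persist, and the rank does not fall. The enlarged set is therefore irreducible. Repeat until all letters are included, and then apply an affine map and Lemma 1. ∎

Let $T(n,r)$ be the least number of distinct critical points of a best approximation from $K_r$ to a continuous $f\notin K_r$.

**THEOREM 6.**

(i) *$T(n,1)=\lceil n/2\rceil+2$ for $n\ge1$.*

(ii) *$T(n,2)=\lceil (n+1)/2\rceil$ for $n\ge8$.*

(iii) *For $r\ge3$ and $n\ge3r+5$, $T(n,r)=\lceil(n+4)/3\rceil$, except that it is larger by one when $n+4\equiv3r\pmod6$.*

*Proof.* Consider the pattern of a best approximation with $t$ letters, and a chain in it of weight at least $n+2$. Since $2\beta+e\le\kappa(w)\le n-r$, we have $m\ge r+2$.

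Each word exhibited below has a chain of weight $n+2$ with $m\ge r+2$ and $\kappa=2\beta+e$. It therefore occurs, by Theorem 3. We write $c^s$ for $s$ consecutive letters $c$.

(i) No chain letter is inner, so $t\ge m+\beta$. Also $m-e\ge2$, since $e\le1$ when $m=3$. Thus
$$2t\ge(m+2\beta+e)+(m-e)\ge n+4.$$
The bound is attained by $+,c^{(n-1)/2},-,+$ for odd $n$, and by $(+c),c^{(n-2)/2},-,+$ for even $n$.

(ii) Each window contains one chain letter, and at most $(m-1)/2$ windows are negative. Hence $2t\ge m+2\beta+1\ge n+1$. For odd and even $n$ respectively, the bound is attained by
$$(-c),(+c),c^{(n-9)/2},-,(+c),(-c)\qquad\text{and}\qquad -,(+c),c^{(n-8)/2},-,(+c),(-c).$$

(iii) Each letter contributes at most $3$ to the weight, and $u_1,u_m$ contribute at most $2$ each. So $n+2\le3t-2$. Equality forces $m=t$ and $e=2$, hence $\epsilon_1=\epsilon_k$, hence $t-r$ odd. This proves the lower bound, including the exception.

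For the upper bound, write $n+4=3m+d$, where $m-r$ is odd and $-1\le d\le4$. Then $m\ge r+3$. Take $m$ double letters with alternating signs, ending in $(-c)$. Since $r\ge3$, the negative windows cover everything between the first and last letters, so this chain has weight $3m-2$.

Insert $\lceil d/2\rceil$ letters $c$ after the first letter. If $d$ is odd, also remove the label $c$ from the first letter. The weight becomes $3m-2+d=n+2$, and the length is $m+\lceil d/2\rceil$. This equals $\lceil(n+4)/3\rceil$ unless $d=3$, which is the exceptional case, where it is one more. ∎

## 5. Examples

The table lists the patterns reported in [8], each with the data of a chain of largest weight. They were computed on grids. Theorem 2 applies there too, because linear programming duality supplies a relation (2.3).

| Example in [8] | $r$ | $n$ | Pattern | $m$ | $\beta$ | $e$ |
|---|---|---|---|---|---|---|
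| 1 | 2 | 5 | $+,-,(+c),-,+$ | 5 | 1 | 0 |
| 2, 3 | 2 | 5 | $(-c),+,-,+,(-c)$ | 5 | 0 | 2 |
| 4 | 2 | 5 | $(-c),+,c,+,-,+$ | 4 | 1 | 1 |
| 5 | 2 | 5 | $+,-,+,c,+,(-c)$ | 4 | 1 | 1 |
| 6 | 2 | 5 | $+,-,+,-,+,(-c)$ | 6 | 0 | 1 |
| 7 | 1 | 6 | $-,+,c,c,-,+$ | 4 | 2 | 0 |
| 8, 9 | 1 | 6 | $+,-,+,c,-,+,-$ | 6 | 1 | 0 |
| 10 | 1 | 6 | $c,+,c,+,-,+,-,+$ | 5 | 1 | 1 |
| 11 | 1 | 6 | $-,+,-,+,-,c,-,+$ | 6 | 1 | 0 |
| 12 | 1 | 6 | $-,+,-,+,-,c,-,c$ | 5 | 1 | 1 |

In every row, $m+2\beta+e=n+2$. By Theorem 4, the order alone guarantees optimality in Examples 2, 3 and 6. In the other nine examples, the positions of the points matter as well.

For $r=2$, the $c$ of a double chain letter can add to the weight only if that letter is an interior $(+c)$ or a $(-c)$ at an end of the chain. These are exactly the two kinds of coincidence in the table.

Finally, the numbers of points of each kind do not decide whether a pattern occurs, even together with the number of sign alternations. For $r=1$ and $n=6$, the word $-,+,c,c,-,+$ of Example 7 has weight $8$. The word $+,-,c,c,+,-$ has the same counts but weight $6$, so it is never the pattern of a best approximation from $K_1$.
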